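# A Small Known Excitation Makes EDMD-Based Linear Observers Converge for Almost Every Polynomial System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman–Luenberger observer is linear in the measured output, and for an autonomous system its error need not vanish, however large the dictionary is. We show that a known input of arbitrarily small amplitude can remove this obstruction. For polynomial systems with additive inputs that satisfy three algebraic conditions, we prove that observability holds exactly when the iterated Lie derivatives of the output span *all* polynomials. This covers almost every polynomial vector field of degree at least two, with one input and any nonconstant polynomial sensor. For these systems we construct a linear time-varying observer by generator extended dynamic mode decomposition (gEDMD) from exact samples. Under an explicit excitation, and along trajectories confined to a given box, its error is $O(\varepsilon^\theta)$ for every $\theta<1$, where $\varepsilon$ bounds the model mismatch and the output noise. The constant is independent of the dictionary size. Convergence without a rate holds for every smooth system satisfying the Lie algebra rank condition, with a generic sensor. In both settings, DMD on raw noise-free output samples converges to the full Koopman operator of the periodically excited system with respect to an ergodic measure.

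## I. Introduction

State observers are needed whenever a nonlinear process must be monitored through a few sensors. The *Koopman operator* offers a way to design them with linear tools: one lifts the state by a dictionary of functions, fits a linear model to data, and attaches a linear observer. This idea is due to Surana and Banaszuk [2]. Versions for systems with inputs, whose lifted models are bilinear, appear in [3], [4].

Ye and Tang [1] account for the mismatch of a finite gEDMD model [5] through a sector bound. They certify exponential decay for stable systems, and an $L^2$-gain from the mismatch to the error otherwise. That gain depends on the dictionary, so the result does not show that a richer dictionary gives a better observer. Mohet et al. [6] prove convergence of an infinite-dimensional observer for a class of holomorphic systems with a stable equilibrium. Tang [7] gives operator criteria for Koopman observability, which is stronger than distinguishability of states, and synthesizes an observer from an operator Lyapunov inequality. These works leave open whether linear observers can be made arbitrarily accurate for a broad class of nonlinear systems.

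Without an input, they cannot. The Lorenz system has the equilibria $0$ and $(\pm\sqrt{72},\pm\sqrt{72},27)$. If $y=x_1$, any observer that is affine in $y$ returns estimates with $\hat x_3^++\hat x_3^-=2\hat x_3^0$ at these equilibria. At every time, one of the three estimates is therefore wrong by at least $13.5$. (Symmetry obstructions are studied in [8].)

In this work, we overcome the obstruction by a small known excitation.

- We show that a single *rough* input makes every iterated Lie derivative of the output approximable by linear functionals of the output record, with quantitative bounds (Theorem 1).
- We give conditions under which these derivatives span enough functions. For a class of polynomial systems that includes cascades, they span all polynomials exactly when the system is observable (Theorem 2). For smooth systems satisfying the Lie algebra rank condition, their span is dense for a generic sensor (Theorem 3).
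- We synthesize a linear observer from finitely many exact samples. In these two settings, its error on trajectories confined to a box tends to zero with the mismatch and the noise (Theorem 4). We also obtain a result on identification without state data (Corollary 2), a problem raised at the end of [1].

The span of Lie derivatives is the classical *observation space* [9]. It is finite-dimensional exactly when the system has an exact bilinear lifting [10]. Universal inputs, which reveal in one experiment everything that can be distinguished, go back to Sussmann [11] and, for linear relations, to Wang and Sontag [12]. Our roughness condition is borrowed from the Norris lemma of Hairer and Pillai [13]. To our knowledge, the characterization in Theorem 2 and the dictionary-independent bound in Theorem 4 are new.

The model and its error are treated in §II, observability in §III, and the observer in §IV. Examples follow in §V and conclusions in §VI.

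## II. gEDMD Modeling of the Excited System and Its Error

Consider the system with scalar output
$$
\dot x=f_0(x)+\sum_{i=1}^m u_i(t)f_i(x),\qquad y=h(x)+w(t). \tag{1}
$$

**Assumption 1.** The maps $f_i$ and $h$ are smooth on $\mathbb R^n$. The input $u$ is known, bounded and continuous, and the noise $w$ is bounded and measurable. The trajectory stays in a known box, scaled to $\mathcal X=[-1,1]^n$.

We write $\mathcal L_i=f_i\cdot\nabla$ for the Koopman generators and $\mathcal L(t)=\mathcal L_0+\sum_i u_i(t)\mathcal L_i$. The map $S^{t,\sigma}$ sends the state at time $\sigma$ to the state at time $t$. Constants hidden in $\lesssim$ never depend on time, on the sample, or on the parameters $d,\varepsilon,\tau$ introduced below.

### A. Dictionary and Regression

Fix an integer $q\ge1$ and let $s=2n+q+1$. Let $\phi=(\phi_1,\dots,\phi_N)^\top$ be a basis of the polynomials of total degree at most $d\geq1$, orthonormal in $H^s(\mathcal X)$. Then $|p|=\|p^\top\phi\|_{H^s}$ for $p\in\mathbb R^N$. Moreover, $1\lesssim|\phi(x)|\lesssim1$ on $\mathcal X$, because the span contains the constants and $H^s$ embeds in $C^0$.

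The data are $M$ independent uniform points $x^{(j)}\in\mathcal X$ with the exact values of $f_i$ and $h$ there. Let $\Pi F$ be the least-squares fit of a function $F$ at these points in the span of $\phi$. Define $p_F$ by $\Pi F=p_F^\top\phi$. The gEDMD model is
$$
A_i\phi=\Pi\mathcal L_i\phi,\qquad C=p_h^\top,\qquad A(t)=A_0+\sum_iu_i(t)A_i. \tag{2}
$$

### B. Error with Finite Data

The following lemma uses the least-squares stability argument of [14]. Its norms are taken on $\mathcal X$.

**Lemma 1.** If $M\ge8(d+1)^{2n}\log(N/\delta)$, then with probability at least $1-\delta$ the fit is unique and:

(a) $\|\Pi F\|_{C^k}\lesssim d^{\,n+2k}\|F\|_{C^0}$ for every $k$;

(b) for all $k,j$ there is $k'$ with $\|F-\Pi F\|_{C^k}\lesssim d^{-j}\|F\|_{C^{k'}}$;

(c) $|\mathcal L_i\phi-A_i\phi|+|h-C\phi|\lesssim d^{-q}$ on $\mathcal X$.

*Proof.* Take the Legendre basis, orthonormal for the uniform probability measure. The sum of its squares is at most $(d+1)^{2n}$. By the matrix Chernoff bound [15], its empirical Gram matrix is $\succeq I/2$, except with probability at most $N\exp(-M/(8(d+1)^{2n}))$. On this event,
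$$
\|\Pi F\|_{C^0}\le(d+1)^n\|\Pi F\|_{L^2}\le\sqrt2\,(d+1)^n\|F\|_{C^0}.
$$
Markov's inequality for polynomials gives (a). Since $\Pi$ fixes the dictionary, Jackson's theorem [16] gives
$$
\|F-\Pi F\|_{C^0}\lesssim d^{-j}\|F\|_{C^{n+j}}. \tag{3}
$$
Part (b) follows from (3), (a), and the interpolation inequality $\|G\|_{C^k}^2\lesssim\|G\|_{C^0}\|G\|_{C^{2k}}$. For (c), apply (3) with $j=q$ to $h$ and to $\mathcal L_i(p^\top\phi)$ with $|p|=1$, using $H^s\subset C^{n+q+1}$. ∎

Hence $z=\phi(x)$ satisfies
$$
\dot z=A(t)z+r,\qquad y=Cz+\nu,\qquad |r|\lesssim d^{-q},\quad|\nu|\lesssim d^{-q}+|w|. \tag{4}
$$
In particular, the remainder obeys a sector bound $|r|\le c_r|z|$ as in [1], with $c_r\lesssim d^{-q}$.

## III. Koopman Observability under Excitation

A small remainder is useful only if the output reveals the lifted state. Let $\mathfrak g$ be the Lie algebra generated by $f_0,\dots,f_m$. The observation space is
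$$
\mathcal O=\operatorname{span}\{\mathcal L_{i_k}\cdots\mathcal L_{i_1}h:\ k\ge0\}.
$$
Only linear combinations are allowed here. Every field in $\mathfrak g$ maps $\mathcal O$ into itself.

### A. Linear Reconstruction with a Rough Input

**Definition 1.** A bounded signal $u:\mathbb R\to\mathbb R^m$ is *rough* if there are $\beta\in(0,1)$ and $\rho,\bar\rho>0$ such that
$$
\rho|I|^\beta\le\max_I c^\top u-\min_I c^\top u\le\bar\rho|I|^\beta \tag{5}
$$
for all unit vectors $c$ and all closed intervals $I$ of length $|I|\le1$.

**Lemma 2.** For any $a>0$ and $\beta\in(0,1)$, the following $1$-periodic Weierstrass signal is rough:
$$
u_i(t)=a\sum_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ m)}2^{-\beta j}\cos(2\pi2^jt). \tag{6}
$$

*Proof.* The argument is classical. Splitting the sum at $2^j\approx1/|I|$ shows that $u$ is $\beta$-Hölder.

For the lower bound, choose $i$ with $|c_i|\ge m^{-1/2}$. Let $\vartheta$ be a Schwartz function whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. For $j\equiv i$,
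$$
\Big|\int\vartheta(\sigma)\,c^\top\big(u(t+2^{-j}\sigma)-u(t)\big)\,d\sigma\Big|=\tfrac a2|c_i|2^{-\beta j}.
$$
By the Hölder bound, the region $|\sigma|>R$ contributes at most half of this for a fixed large $R$. So the oscillation of $c^\top u$ on $[t-R2^{-j},t+R2^{-j}]$ is $\gtrsim2^{-\beta j}$. Every $I$ contains such an interval with $j\equiv i$ and $2^{-j}\gtrsim|I|$. ∎

The next theorem takes $f_i$ and $h$ compactly supported. This loses nothing, since a cutoff equal to one near $\mathcal X$ changes neither the trajectory, the data, nor $\mathcal O|_{\mathcal X}$.

**Theorem 1 (Linear reconstruction).** Let $f_i,h$ have compact support, let $u$ be rough, and let $\psi\in\mathcal O$. There is $\omega>0$ with the following property. For all integers $J,k\geq1$, all $t$ and all $\tau\in(0,1]$, there is a continuous kernel $\kappa$ on $[t-\tau,t]$ with
$$
\Big\|\psi-\int_{t-\tau}^t\kappa(\sigma)\,h\circ S^{\sigma,t}\,d\sigma\Big\|_{C^k(\mathbb R^n)}\lesssim\tau^J,\qquad\|\kappa\|_\infty\lesssim\tau^{-\omega}.
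$$
The constants may depend on $J$ and $k$, but $\omega$ does not.

*Proof.* For $\sigma\in[0,1]$ put $v(\sigma)=\tau^{-\beta}(u(t-\tau\sigma)-u(t))$ and $v_0=1$. Set $D_0=-\tau\mathcal L(t)$ and $D_i=-\tau^{1+\beta}\mathcal L_i$ for $i\ge1$. For smooth $F$,
$$
\frac{d}{d\sigma}F\circ S^{t-\tau\sigma,t}=\sum_{i=0}^mv_i(\sigma)\,(D_iF)\circ S^{t-\tau\sigma,t}.
$$
For a word $\mathbf i=i_1\cdots i_l$ let $D_{\mathbf i}=D_{i_l}\cdots D_{i_1}$. Define $E_\emptyset=1$ and $E_{i\mathbf j}(\sigma)=\int_0^\sigma v_iE_{\mathbf j}$. Repeated integration gives the Chen–Fliess expansion [17]
$$
h\circ S^{t-\tau\sigma,t}=\sum_{|\mathbf i|\le Q}E_{\mathbf i}(\sigma)D_{\mathbf i}h+O(\tau^{Q+1})\quad\text{in }C^k. \tag{7}
$$

The signal $v$ lies in the set $\mathcal V$ of functions on $[0,1]$ that vanish at $0$ and satisfy (5). We claim that the $E_{\mathbf i}$ are linearly independent for every $v\in\mathcal V$. Suppose that a finite sum $\sum c_{\mathbf i}E_{\mathbf i}$ vanishes. Evaluation at $0$ gives $c_\emptyset=0$. Differentiation gives $Y_0+\sum_{i\ge1}v_iY_i=0$, where the functions $Y_i=\sum_{\mathbf j}c_{i\mathbf j}E_{\mathbf j}$ are Lipschitz. Thus, at any $\sigma_0$,
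$$
\sum_{i\ge1}Y_i(\sigma_0)\big(v_i(\sigma)-v_i(\sigma_0)\big)=O(|\sigma-\sigma_0|).
$$
Since $\beta<1$, (5) forces $Y_i(\sigma_0)=0$ for $i\ge1$. So all $Y_i$ vanish, including $Y_0$, and induction on word length proves the claim.

The set $\mathcal V$ is compact in $C^0$, and the Gram matrix of $\{E_{\mathbf i}\}_{|\mathbf i|\le Q}$ depends continuously on $v$. Its inverse is therefore bounded on $\mathcal V$. Hence there are uniformly bounded continuous functions $E^*_{\mathbf i}$ with $\int_0^1E^*_{\mathbf i}E_{\mathbf j}=\delta_{\mathbf{ij}}$ for words of length at most $Q$.

Let $\psi$ be a combination of Lie derivatives of order at most $\ell$. Then $\psi=\sum_{|\mathbf i|\le\ell}c_{\mathbf i}D_{\mathbf i}h$ with $|c_{\mathbf i}|\lesssim\tau^{-2\ell}$. Take $Q=J+2\ell$ and $\kappa(t-\tau\sigma)=\tau^{-1}\sum c_{\mathbf i}E^*_{\mathbf i}(\sigma)$. By (7), the result holds with $\omega=2\ell+1$. ∎

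**Remark 1.** For analytic systems the Chen–Fliess series converges uniformly on $\mathcal X$ for short times. Thus the uniform closure of $\mathcal O$ is exactly what linear functionals of a short output record can approximate under a rough input, and no bounded input gives more.

### B. Polynomial Systems with a Given Sensor

Let $f=f_0$ be polynomial and let $f_1,\dots,f_m$ be constant.

**Assumption 2.**

(P1) The Lie algebra $\mathfrak g$ contains all constant vector fields.

(P2) The Jacobians $\mathrm Df(x)$, $x\in\mathbb R^n$, have exactly one minimal nonzero common invariant subspace $W\subset\mathbb C^n$.

By uniqueness, $W$ is stable under conjugation. So there are real linear coordinates $x=(\xi,\eta)$ with $W=\{\xi=0\}$ and $f=(a(\xi),b(\xi,\eta))$.

(P3) If $\dim W=1$, then $b$ is not affine in $\eta$. If $\dim W\ge2$, then the constant fields on $W$ and the fields $b(\xi,\cdot)$ generate an infinite-dimensional Lie algebra.

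Condition (P1) is familiar from polynomial controllability [18]. It is automatic if every state is excited, and one input often suffices. Condition (P2) says that the system is a cascade with a single last stage, which may be the whole system. Condition (P3) requires nonlinearity of that stage only.

We call (1) *observable* if $\mathcal O$ separates points. For polynomial systems, this means that any two states are distinguished by some input [9].

**Theorem 2 (Observability of the whole lifting).** Under Assumption 2, the following are equivalent for a polynomial $h$:

(i) the system is observable;

(ii) $h$ depends on $\eta$;

(iii) $\mathcal O$ is the space of all polynomials.

We use Cartan's classification [19], in which linear fields are identified with matrices. Let $\mathfrak a\subset\mathfrak{gl}(W)$ be an irreducible complex Lie algebra. Suppose that, for every $k\geq1$, some nonzero homogeneous field of degree $k$ has all its derivatives of order $k-1$ in $\mathfrak a$. Then $\mathfrak a$ is $\mathfrak{gl}(W)$, $\mathfrak{sl}(W)$, $\mathfrak{sp}(W)$ or $\mathfrak{sp}(W)\oplus\mathbb CI$. We call the nonzero algebras in this list *classical*.

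*Proof.* Clearly (iii) implies (i). If $h$ depends only on $\xi$, then so does all of $\mathcal O$, so (i) implies (ii).

Assume (ii) and pass to complex coefficients. We will show that $\mathcal O$ has $\gtrsim k^n$ independent elements of degree $O(k)$, and then that no proper translation-invariant space of polynomials is that large.

By (P1), $\mathfrak g$ and $\mathcal O$ are closed under partial derivatives, hence under translations, and $1\in\mathcal O$. Every $Z\in\mathfrak g$ has the form $(a_Z(\xi),b_Z(\xi,\eta))$. The fields with $a_Z=0$ form an ideal $\mathfrak i$. Put
$$
\begin{aligned}
\mathfrak l&=\{\mathrm DZ(0):Z\in\mathfrak g\},&\mathfrak k&=\{\mathrm DZ(0):Z\in\mathfrak i\},\\
\mathfrak g_W&=\{b_Z(0,\cdot):Z\in\mathfrak g\},&\mathfrak i_W&=\{b_Z(0,\cdot):Z\in\mathfrak i\}.
\end{aligned}
$$
Since constant fields can be subtracted, $\mathfrak l$ and $\mathfrak g_W$ are Lie algebras, with ideals $\mathfrak k$ and $\mathfrak i_W$. By translation, $\mathfrak l$ contains every $\mathrm Df(x)$ and $\mathfrak g_W$ contains every $b(\xi,\cdot)$. Thus every nonzero $\mathfrak l$-invariant subspace contains $W$, and $\mathfrak l|_W$ is irreducible. The ideal $\mathfrak i_W$ contains the constant fields, and hence all partial derivatives of elements of $\mathfrak g_W$.

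Let $\mathfrak a=\mathfrak k|_W$. Let $\mathfrak q$ consist of the quadratic Taylor parts of those fields in $\mathfrak i_W$ whose $1$-jet at the origin is zero. The partial derivatives of elements of $\mathfrak q$ lie in $\mathfrak a$.

*Step 1: $\mathfrak q\ne0$ and $\mathfrak a$ is classical.* If $\dim W=1$, then $\eta^2\partial_\eta\in\mathfrak g_W$ by (P3) and differentiation. The ideal $\mathfrak i_W$ then contains $\eta\partial_\eta$ and $\eta^2\partial_\eta$, as required.

If $\dim W\ge2$, then $\mathfrak g_W$ is infinite-dimensional, so it has nonzero elements vanishing to arbitrarily high order at $0$. By differentiation it has elements of every exact order. Hence $\mathfrak q\ne0$, and $\mathfrak l|_W$ is classical by Cartan's theorem. In dimension at least two, the partial derivatives of a nonzero quadratic field cannot all be scalar matrices. So the ideal $\mathfrak a$ of $\mathfrak l|_W$ is not central, and it is classical too.

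*Step 2: the structure of $\mathfrak k$.* Choose a subalgebra $\mathfrak s\subset\mathfrak k$ that restricts isomorphically onto $\mathfrak{sl}(W)$ or $\mathfrak{sp}(W)$, using Levi's theorem. If $\dim W=1$, let it restrict onto $\mathfrak{gl}(W)$ instead. There is a complement $W'$ of $W$ with $\mathfrak sW'=0$: use complete reducibility, or take the kernel when $\dim W=1$. After adding a linear function of $\xi$ to $\eta$, we have $W'=\{\eta=0\}$.

Now $\mathfrak k\subset\operatorname{End}(W)\oplus\operatorname{Hom}(W',W)$. As an $\mathfrak s$-module, the second summand is a sum of copies of $W$, and the first contains no copy of $W$. Hence $\mathfrak k=\mathfrak a\oplus(U\otimes W)$ for some $U\subset(W')^*$. The common kernel of $\mathfrak k$ is $U^\perp\subset W'$. It is $\mathfrak l$-invariant, because $\mathfrak k$ is an ideal, and it does not contain $W$. So it is zero, and $\mathfrak k$ contains all fields $\xi_i\partial_{\eta_j}$.

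Let $\mathcal H_k$ denote the homogeneous polynomials of degree $k$. We obtain:

(∗) A $\mathfrak k$-invariant subspace of $\mathcal H_k$ that does not vanish identically on $W$ equals $\mathcal H_k$.

Indeed, the forms in $\eta$ of different degrees are pairwise nonisomorphic irreducible $\mathfrak s$-modules. The subspace therefore contains all forms of degree $k$ in $\eta$, and the fields $\xi_i\partial_{\eta_j}$ produce the remaining monomials.

*Step 3: some field in $\mathfrak i$ has zero $1$-jet and a quadratic part that is nonzero on $W$.* Let $\mathfrak n$ consist of the fields in $\mathfrak i$ whose restriction to $W$ has zero $1$-jet. Taking the linear part maps $\mathfrak n$ onto $\operatorname{Hom}(W',W)$. Taking the quadratic part on $W$ maps $\mathfrak n$ onto $\mathfrak q$. Both maps are equivariant under the fields of $\mathfrak i$ that vanish at $0$, and these act on the targets through $\mathfrak a$.

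If the claim failed, $\mathfrak q$ would be a quotient of $\operatorname{Hom}(W',W)$, and so would contain a copy of the module $W$ of constant fields. This is impossible if $I\in\mathfrak a$, since the Euler field acts by $-1$ on constant fields and by $+1$ on quadratic ones. Otherwise $\mathfrak a$ is $\mathfrak{sl}(W)$ or $\mathfrak{sp}(W)$. Then $\mathfrak q$ lies in the space of divergence-free, respectively Hamiltonian, quadratic fields. That module is irreducible and has dimension greater than $\dim W$, again a contradiction.

*Step 4: a lower bound on growth.* Let $\mathfrak r$ be the space of quadratic parts of the fields in $\mathfrak i$ with zero $1$-jet. It is $\mathfrak k$-invariant. For $k\ge1$, the span $\mathfrak r\mathcal H_k$ is $\mathfrak k$-invariant, and it is nonzero on $W$ by Step 3 applied to the powers $\eta_j^k$. So $\mathfrak r\mathcal H_k=\mathcal H_{k+1}$ by (∗).

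The linear Taylor parts of elements of $\mathcal O$ also form a $\mathfrak k$-invariant space. It is nonzero on $W$ by (ii) and translation, so it equals $\mathcal H_1$.

Fix finitely many fields in $\mathfrak i$ with zero $1$-jet whose quadratic parts span $\mathfrak r$. Each raises the degree of a polynomial by a bounded amount. By induction, there is an integer $\gamma$ such that every nonzero element of $\mathcal H_k$ is the lowest-order term of an element of $\mathcal O$ of degree at most $\gamma k$. Writing $\mathcal O_{\le j}$ for the elements of degree at most $j$, we get
$$
\dim\mathcal O_{\le\gamma k}\ge\binom{n+k}{n}. \tag{8}
$$

*Step 5: conclusion.* Let $\mathcal T_j\subset\mathcal H_j$ consist of the degree-$j$ parts of elements of $\mathcal O_{\le j}$. Partial derivatives map $\mathcal T_j$ into $\mathcal T_{j-1}$.

Suppose that $\mathcal T_l\ne\mathcal H_l$ for some $l$. Then a nonzero homogeneous constant-coefficient operator $\pi(\partial)$ of order $l$ annihilates $\mathcal T_l$. It commutes with derivatives, so it annihilates every $\mathcal T_j$. It also maps $\mathcal H_j$ onto $\mathcal H_{j-l}$, being dual to multiplication by $\pi$. Hence
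$$
\dim\mathcal O_{\le j}=\sum_{i\le j}\dim\mathcal T_i\le\binom{n+j}{n}-\binom{n+j-l}{n}=O(j^{n-1}),
$$
which contradicts (8). So $\mathcal T_j=\mathcal H_j$ for all $j$, and (iii) follows by induction on the degree. ∎

**Corollary 1.** Fix $D\ge2$ and one nonzero constant input field $f_1$. For Lebesgue-almost every polynomial field $f$ of degree at most $D$, and every nonconstant polynomial $h$, the space $\mathcal O$ consists of all polynomials.

*Proof.* The case $n=1$ is immediate from Theorem 2. Let $n\ge2$ and choose coordinates with $f_1=\partial_1$. A rank condition that is polynomial in the coefficients of $f$ holds almost everywhere if it holds once.

Let $f^{[D]}$ be the degree-$D$ part of $f$. If a constant field $c$ lies in $\mathfrak g$, then so does $\operatorname{ad}_c^Df=D!\,f^{[D]}(c)$. So (P1) holds when $f_1$ and its first $n-1$ iterates under $f^{[D]}$ are independent. Condition (P2) holds with $W=\mathbb C^n$ when products of Jacobians span all matrices. Both rank conditions hold for $f=(x_n^D,x_1^D,\dots,x_{n-1}^D)$.

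Given these, (P3) says that $\dim\mathfrak g=\infty$, which is a countable family of rank conditions. They hold for $f=(1+x_1x_2)\partial_2$, since $[f,[\partial_1,f]]=\partial_2$ and $[x_1^k\partial_2,f]=x_1^{k+1}\partial_2$. ∎

**Remark 2.** Neither (P2) nor (P3) can be dropped. Let all states be excited. For $f=(x_1^3,x_2^3)$ and $h=x_1+x_2$, we get $\mathcal O=\mathbb R[x_1]+\mathbb R[x_2]$. For $f=(0,0,x_1^2+x_2)$ and $h=x_3$, we get $\mathcal O=\operatorname{span}\{1,x_1,x_1^2+x_2,x_3\}$. Both systems are observable.

### C. Smooth Systems with a Generic Sensor

**Theorem 3.** Suppose that $\mathfrak g$ spans the tangent space at every point of $\mathbb R^n$. Then $\mathcal O$ is dense in $C^\infty(\mathbb R^n)$ for all $h$ in a residual subset of $C^\infty(\mathbb R^n)$.

The topology is that of locally uniform convergence of all derivatives. The proof adapts the eigenfunction argument of Godefroy and Shapiro [20].

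*Proof.* Fix a closed ball $K$, an integer $k$, and a larger open ball $B$. Choose $Z_1,\dots,Z_l\in\mathfrak g$ that span the tangent spaces on $\overline B$. Then $\Delta=\sum Z_j^2$ is elliptic on $\overline B$ and preserves $\mathcal O$. Let $\mathcal N_\lambda$ be the space of smooth solutions of $\Delta F=\lambda F$ near $K$. We claim that, for every integer $\lambda_0\ge0$, the spaces $\mathcal N_\lambda$ with integer $\lambda>\lambda_0$ have dense span in $C^k(K)$.

Let a distribution $\mu$ supported in $K$ annihilate these spaces, and let $e^{t\Delta}$ be the Dirichlet semigroup on $B$. For $\varphi\in C_c^\infty(B)$, the map $t\mapsto e^{t\Delta}\varphi$ is bounded and continuous into $C^k(K)$ on $[0,\infty)$. This follows from the maximum principle, applied to each $\Delta^j\varphi$, and interior elliptic estimates.

If $\varphi$ is supported in $B\setminus K$, then $\int_0^\infty e^{-\lambda t}e^{t\Delta}\varphi\,dt\in\mathcal N_\lambda$. So the Laplace transform of $\langle\mu,e^{t\Delta}\varphi\rangle$ vanishes at all large integers, and this function of $t$ is zero. Thus $e^{t\Delta^*}\mu$, which is smooth for $t>0$, vanishes on $(0,\infty)\times(B\setminus K)$.

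A solution of a second-order parabolic equation with smooth coefficients on a connected domain is zero if it vanishes on a fixed nonempty open subset at all times [21]. Letting $t\downarrow0$ gives $\mu=0$, and the claim follows by Hahn–Banach.

Now take smooth $h_0$ and $\psi$. In $C^k(K)$, approximate $h_0$ by a finite sum $F_0$ of these eigenfunctions, and approximate $\psi$ by a finite sum $F_1$ with larger eigenvalues. Let $h=F_0+cF_1$ near $K$, with $c>0$ small. Choose a polynomial $\pi$ equal to $0$ at the first set of eigenvalues and to $1/c$ at the second. Then $h$ is close to $h_0$, and $\pi(\Delta)h=F_1$ is close to $\psi$.

As $K$ and $k$ are arbitrary, the sensors for which $\mathcal O$ meets a given nonempty open subset of $C^\infty(\mathbb R^n)$ are dense. They also form an open set. Intersecting over a countable base proves the theorem. ∎

## IV. Koopman-Based Observer Design

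### A. Form of the Observer

Fix a decay rate $\alpha>0$ and a tolerance $\varepsilon\in[d^{-q},1]$. We use
$$
\dot{\hat z}=(A-P)\hat z+\varepsilon^{-2}PC^\top(y-C\hat z), \tag{9}
$$
$$
\dot P=(A+\alpha I)P+P(A+\alpha I)^\top+\varepsilon^2I-P(I+\varepsilon^{-2}C^\top C)P,\qquad P(0)=I, \tag{10}
$$
where $A=A(t)$. The estimate of $\psi(x)$ is $p_\psi^\top\hat z$.

This is a deterministic Kalman filter of the kind used in set-membership estimation [22]. The leakage term $-P\hat z$ encodes the fact that $z$ is bounded. Equation (10) is a standard filter Riccati equation, so $P(t)\succ0$ exists for all $t\ge0$. It does not involve $y$, so the observer is linear.

> **Algorithm 1: gEDMD-based observer with excitation**
>
> **Input:** amplitude $a$, tolerance $\varepsilon$, failure probability $\delta$, and parameters $q,\alpha,\beta$.
> 1. Choose $d\ge\varepsilon^{-1/q}$ and draw $M$ samples as in Lemma 1.
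> 2. Compute $A_i$ and $C$ from (2).
> 3. Apply a partial sum of (6) that lies within $\varepsilon$ of the full series.
> 4. Integrate (9)–(10).
>
> **Output:** $\hat x_k=p_{x_k}^\top\hat z$ for $k=1,\dots,n$.

The applied input is a sum of $O(1+\log(1/\varepsilon))$ sinusoids.

### B. Convergence of the Observer

**Theorem 4 (Dictionary-independent error bound).** Let Assumption 1 hold. Fix a rough signal $u^*$, and suppose that $\|u-u^*\|_\infty\le\varepsilon$. On the event of Lemma 1, for all $t\ge1$,
$$
|\psi(x(t))-p_\psi^\top\hat z(t)|\le\Gamma_\psi(\varepsilon)\Big(1+\frac{\|w\|_\infty}{\varepsilon}+e^{-\alpha t}|\hat z(0)|\Big) \tag{11}
$$
in each of the following cases.

(a) If $\psi\in\mathcal O$, then for every $\theta\in(0,1)$ one can take $\Gamma_\psi(\varepsilon)=c_{\psi,\theta}\,\varepsilon^\theta$.

(b) If $\mathcal O$ is dense in $C^\infty(\mathbb R^n)$ and $\psi$ is smooth, one can take $\Gamma_\psi$ with $\Gamma_\psi(\varepsilon)\to0$ as $\varepsilon\to0$.

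The function $\Gamma_\psi$ is independent of $d$, the sample and the trajectory. Case (a) applies to every state coordinate for the observable systems of Theorem 2 and Corollary 1. Case (b) applies to the sensors of Theorem 3.

*Proof.* Cut off $f_i$ and $h$ as in §III-A. Elements of $\mathcal O$ are replaced by the same combinations of Lie derivatives for the cut-off system.

*Step 1: a Lyapunov bound.* Let $e=z-\hat z$ and $V=e^\top P^{-1}e$. From (4), (9) and (10),
$$
\begin{aligned}
\dot V={}&-2\alpha V-|e|^2+2e^\top z-\varepsilon^2|P^{-1}e|^2+2e^\top P^{-1}r-\varepsilon^{-2}\big((Ce)^2+2\nu Ce\big)\\
\le{}&-2\alpha V+|z|^2+\varepsilon^{-2}(|r|^2+\nu^2).
\end{aligned}
$$
Since $d^{-q}\le\varepsilon$, it follows that $V(t)^{1/2}$ is at most a constant times the bracket in (11). Also,
$$
|p_\psi^\top e|\le(p_\psi^\top Pp_\psi)^{1/2}V^{1/2},\qquad\|\psi-\Pi\psi\|_{C^0(\mathcal X)}\lesssim\varepsilon\|\psi\|_{C^{n+q}(\mathcal X)}.
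$$
It remains to bound $p_\psi^\top P(t)p_\psi$.

*Step 2: a dual bound on $P$.* Let $p$ be absolutely continuous on $[t-1,t]$, with $p(t-1)=0$ and
$$
\dot p+(A+\alpha I)^\top p=C^\top\tilde\kappa+g.
$$
By (10),
$$
\frac d{d\sigma}p^\top Pp=\varepsilon^2|p|^2-|Pp|^2+2g^\top Pp-\varepsilon^{-2}(CPp)^2+2\tilde\kappa\,CPp.
$$
Completing squares and integrating gives
$$
p(t)^\top P(t)p(t)\le\int_{t-1}^t\big(\varepsilon^2|p|^2+\varepsilon^2\tilde\kappa^2+|g|^2\big)\,d\sigma. \tag{12}
$$

*Step 3: a choice of $p$ from the true flow.* Let $\psi\in C_c^\infty(\mathbb R^n)$, and let $\kappa$ be piecewise continuous and supported in $[t-\frac12,t]$. Define
$$
\mathcal E=\psi-\int\kappa(\sigma)\,h\circ S^{\sigma,t}d\sigma,\qquad F_\sigma=\psi\circ S^{t,\sigma}-\int_\sigma^t\kappa(\varsigma)\,h\circ S^{\varsigma,\sigma}d\varsigma.
$$
Then $(\partial_\sigma+\mathcal L(\sigma))F_\sigma=\kappa(\sigma)h$, and $F_\sigma=\mathcal E\circ S^{t,\sigma}$ for $\sigma\le t-\frac12$.

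Let $\chi$ be a fixed smooth function of $\sigma-t$ that vanishes at $\sigma=t-1$ and equals one on $[t-\frac12,t]$. Put $G_\sigma=e^{\alpha(t-\sigma)}\chi F_\sigma$. Then
$$
(\partial_\sigma+\alpha+\mathcal L)G=\tilde\kappa h+R,\qquad\tilde\kappa=e^{\alpha(t-\sigma)}\kappa,\qquad R=e^{\alpha(t-\sigma)}\chi'\,\mathcal E\circ S^{t,\sigma}.
$$
Take $p(\sigma)=p_{G_\sigma}$, so that $p(t-1)=0$ and $p(t)=p_\psi$. By (2), the resulting $g$ satisfies
$$
g^\top\phi=\Pi R+\Pi\mathcal L(\Pi G-G).
$$
Recall that Euclidean norms of coefficients are $H^s$ norms. By Lemma 1(a),(b), for a fixed large $k$,
$$
\begin{aligned}
|g|&\lesssim\|R\|_{C^s}+\|\Pi R-R\|_{C^s}+d^{\,n+2s}\|\Pi G-G\|_{C^1}\\
&\lesssim\|R\|_{C^s}+d^{-q}\big(\|R\|_{C^k}+\|G\|_{C^k}\big),
\end{aligned}
$$
and $|p|\lesssim\|G\|_{C^k}$. The spatial derivatives of the flow are uniformly bounded over unit time intervals. So (12) yields
$$
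\big(p_\psi^\top P(t)p_\psi\big)^{1/2}\lesssim\|\mathcal E\|_{C^s(\mathbb R^n)}+\varepsilon\big(\|\psi\|_{C^k(\mathbb R^n)}+\|\kappa\|_\infty\big), \tag{13}
$$
with a constant independent of $\psi$ and $\kappa$.

*Step 4: choice of the kernel.* In case (a), take the kernel of Theorem 1 for $u^*$, with $\tau\le\frac12$. By Grönwall's inequality for the flow and its derivatives, replacing $u^*$ by $u$ changes $h\circ S^{\sigma,t}$ by $O(\varepsilon)$ in $C^s$. The right side of (13) is therefore $\lesssim\tau^J+\varepsilon\tau^{-\omega}$. With $\tau=\frac12\varepsilon^{1/(J+\omega)}$, this is $\lesssim\varepsilon^{J/(J+\omega)}$. Choose $J$ so that $J/(J+\omega)\ge\theta$.

In case (b), density and a fixed cutoff give $\psi=\psi_1+\psi_2$ on $\mathcal X$, with $\psi_1\in\mathcal O$ and with $\psi_2\in C_c^\infty$ arbitrarily small in $C^s$. Apply the preceding bound to $\psi_1$, and apply (13) with $\kappa=0$ to $\psi_2$. As $\varepsilon\to0$, the resulting bound has limit superior $\lesssim\|\psi_2\|_{C^s}$, which is arbitrarily small. ∎

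**Remark 3.** With $\|w\|_\infty\le\varepsilon$ and $\hat z(0)=0$, case (a) gives an error $O(\varepsilon^\theta)$. In general, no observer, linear or not, can have an exponent above one. Two trajectories at a distance of order $\varepsilon$ on $[0,1]$ have outputs that such noise can make identical.

### C. Identification without State Data

Let $u$ be rough and $1$-periodic, and let $w=0$. Let $\mu$ be an ergodic invariant probability measure of $S^{1,0}$, carried by trajectories that stay in $\mathcal X$. Its Koopman operator is $\mathcal KF=F\circ S^{1,0}$ on $L^2(\mu)$. From one output record, form $Y_k=(y(k-j/N))_{j=0}^{N-1}$ and the DMD matrix
$$
K_{N,M}=\Big(\sum_{k=1}^MY_{k+1}Y_k^\top\Big)\Big(\sum_{k=1}^MY_kY_k^\top\Big)^{+}.
$$
Let $\mathcal P_N$ be the orthogonal projection in $L^2(\mu)$ onto the span of $\Phi=(h\circ S^{-j/N,0})_{j=0}^{N-1}$.

**Corollary 2.** Suppose that $\mathcal O$ is dense in $C(\mathcal X)$, as it is under Theorem 2(iii) or for the sensors of Theorem 3. For $\mu$-almost every initial state, $K_{N,M}$ converges as $M\to\infty$ to a matrix $K_N$ with $K_N\Phi=\mathcal P_N\mathcal K\Phi$. As $N\to\infty$, $\mathcal P_N\mathcal K\mathcal P_N\to\mathcal K$ strongly on all of $L^2(\mu)$.

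*Proof.* We have $Y_k=\Phi(x(k))$, so both sums, divided by $M$, converge by Birkhoff's theorem. Almost surely every $Y_k$ lies in the range of the limiting Gram matrix. The pseudoinverses of the averages therefore converge too, which gives the first assertion.

By Theorem 1 and Riemann sums, $\mathcal P_N\psi\to\psi$ for $\psi\in\mathcal O$. Density gives $\mathcal P_N\to I$ strongly. Since $\mathcal K$ is bounded, the second assertion follows, as in [23]. ∎

**Remark 4.** Without excitation, delay-based DMD sees only the subspace generated by the time shifts of $h$ [24]. With the excitation, the raw samples already form a complete dictionary, so no nonlinear features of the output are needed.

## V. Examples

We verify the hypotheses by hand for two systems from [1] and for the Lorenz system. In each case Theorem 4(a) then applies to the full state, for every amplitude $a>0$, on any box containing the trajectory.

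### A. Two Reactors in Series

Exciting the two feed concentrations of the reactor model in [1] gives
$$
\dot x_1=-c_1x_1-k_1x_1^2+u_1,\qquad\dot x_2=c_2x_1-c_3x_2-k_2x_2^2+u_2,
$$
with positive constants. Condition (P1) is immediate. The Jacobians span the lower triangular matrices, so $W$ is the $x_2$-axis. The last stage is quadratic, which gives (P3). Hence any polynomial sensor that involves $x_2$ works, including $y=x_2+x_1^2$.

### B. A Limit Cycle System

Add a force $u$ to the van der Pol oscillator of [1]. Replace $x_2$ by $x_2-F(x_1)$, where $F=(x_1-3x_1^3)/2$. This change of coordinates preserves the space of polynomials and gives
$$
\dot x_1=x_2+F(x_1),\qquad\dot x_2=-x_1+u.
$$
Here $[\partial_2,f]=\partial_1$, so (P1) holds. The Jacobians have no common complex eigenvector, so $W=\mathbb C^2$. From $[\partial_1,f]$ we get $Z=x_1^2\partial_1\in\mathfrak g$, and $\operatorname{ad}_Z^kf$ has degree $k+3$. This proves (P3), so every nonconstant polynomial sensor works.

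### C. A Chaotic System

Take the Lorenz field with one input:
$$
f=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big),\qquad f_1=(1,1,0).
$$
Then $[f_1,[f_1,f]]=2\partial_3$ and $[\partial_3,[f_1,f]]=-\partial_2$, so (P1) holds.

The span of the Jacobians contains $\mathrm Df(0)$, $e_2e_1^\top$, $e_3e_1^\top$ and $e_3e_2^\top-e_2e_3^\top$. An invariant subspace containing a vector with $v_1\ne0$ contains $e_2$ and $e_3$, and is therefore $\mathbb C^3$. On an invariant subspace inside $\{v_1=0\}$, the first matrix forces $v_2=0$, and the last then forces $v_3=0$. Hence $W=\mathbb C^3$.

Finally, $[\partial_3,f]$ gives $x_1\partial_2\in\mathfrak g$, and $\operatorname{ad}_f^k(x_1\partial_2)$ has degree $k+1$. This proves (P3). Every nonconstant polynomial sensor works, including $y=x_1$, for which all linear observers of the unforced system have worst-case error at least $13.5$.

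## VI. Conclusions

A small known excitation allows a linear gEDMD-based observer to reconstruct bounded trajectories to any accuracy for almost every polynomial system with a nonconstant polynomial sensor. The error is almost proportional to the sector constant and the noise level, with a factor that does not grow with the dictionary. The failure of finite dictionaries to close, which causes the model mismatch, is also what lets one output reveal every polynomial of the state.

These results have limits. The observer estimates the state of the excited system, and a fixed observer is guaranteed a small error rather than an error that vanishes in time. The training samples in Theorem 4 are exact. The constants come partly from compactness, and the Lorenz example shows that they must in general grow as the amplitude decreases. Explicit constants, and the choice of the best excitation for a given amplitude, remain open.
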